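\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\B}{\mathbb{B}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Reachability for Reversal-bounded Automata with Local Registers on Series-Parallel Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-state machines that walk over a graph and communicate through registers on its nodes are a simple model of concurrent computation. Dimitrova and Majumdar studied whether a given number of such machines can reach a target configuration on some graph generated by a series-parallel graph grammar. They showed that this is decidable when both the number of reversals of each machine and the number of registers are bounded, by a reduction to emptiness of pushdown automata. We give a short, self-contained proof of their theorem that constructs no automata. A reversal-bounded run touches each node a bounded number of times, so one cut-and-paste argument on crossing sequences bounds the size of a smallest witness. The proof also shows that the bound on the number of registers can be dropped, as long as each machine accesses only the register at its current node, as it does in their theorem.
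\end{abstract}

\section{Introduction}

Many verification problems ask whether a finite-state device accepts some member of an infinite family of structures. If the device can move back and forth and write on the structure, it can simulate a Turing machine, and one looks for restrictions that make the question decidable. A classical restriction is to bound the number of changes of direction.

Dimitrova and Majumdar~\cite{DM15,DM18} applied this restriction to concurrent machines on \emph{series-parallel graphs}. In their model, $m$ non-deterministic finite-state machines follow edges in either direction, and each reads and writes a Boolean register at the node it currently occupies. The graph ranges over the language of a context-free graph grammar. Their main theorem states that reachability is decidable if every machine makes at most $r$ reversals and at most $k$ nodes carry a register.

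The proof in~\cite{DM15} first reorders a run so that it has boundedly many context switches, and then encodes $m(r+1)$ aligned paths of the graph as one word. A pushdown automaton checks that the paths come from the grammar. Further one-way and two-way automata check the register identifiers, the execution of each machine, the consistency of reads with writes, and the target property. The two-way automata are made one-way, and all the automata are intersected. We know of no other approach that has been worked out for this theorem.

In this paper we show that the theorem follows from two observations and the pigeonhole principle. First, whether a sequence of moves is a run can be checked one node at a time. Second, since the graph is acyclic, at most $2m(r+1)$ moves touch any given node. Now, the subgraph derived from a variable of the grammar meets the rest of the graph in just two nodes, so the list of moves touching these two nodes has bounded length. In a tall derivation tree, two nested subgraphs have the same variable, the same list, and the same effect on the target property. We put the smaller in place of the larger and splice the run so that no remaining node sees a difference. A smallest witness therefore has bounded size, and exhaustive search decides the problem.

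The argument needs no bound on context switches, no word encoding, and no theorem about automata or logic. It also never counts registers, so it gives decidability under the reversal bound alone. Our aim is a simple proof, and we make no claim that the resulting algorithm is efficient.

\paragraph{Other Related Work}
The tools we use are classical. Crossing sequences go back to Rabin and Scott~\cite{RS59} and to Hennie~\cite{Hen65}, whose cut-and-paste argument for machines that rewrite their tape is the closest ancestor of ours. Machines that visit each position boundedly often have since been studied on strings~\cite{EH01} and on trees~\cite{DNP26}. Shortening a derivation tree at a repeated label is the pumping argument of Bar-Hillel, Perles and Shamir~\cite{BPS61}, which is also standard for hyperedge-replacement grammars~\cite{DKH97}. Checking a run through its projections is the usual trace semantics of parallel composition~\cite{Hoa85}. Our contribution is to observe that these ideas suffice here, once the nodes, rather than the machines, are taken as the components of the system.

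In~\cite{DM15} it is suggested that the theorem might also be obtained by the method of Madhusudan and Parlato~\cite{MP11}. That route would encode runs in monadic second-order logic and appeal to its decidability on graphs of bounded tree-width~\cite{CE12}. We need neither step. Decidability results for other parameterized networks include those for context-bounded communicating automata~\cite{BGS14}, for pebble-passing systems generated by graph grammars~\cite{BISV25}, and for phase-bounded processes on trees~\cite{DMS26}.

\section{Graph-grammar Transition Systems}

We recall the model of~\cite{DM15}. Throughout, $\B=\{0,1\}$. Graphs have \emph{nodes}, and derivation trees have \emph{vertices}.

\subsection{Series-parallel graph grammars}

A \emph{graph} $G=(N,E,n_b,n_e)$ is a finite directed multigraph whose edges are labeled with letters of a finite alphabet $\Sigma$. It has two distinct \emph{terminals}, the source $n_b$ and the sink $n_e$. Its other nodes are \emph{inner}.

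\begin{definition}[Series-parallel graph grammar]
A \emph{series-parallel graph grammar} (SPGG) $\mc G$ has a finite set $V$ of variables, a start variable $v_0$, and finitely many rules of the forms $(v,\sigma)$, $(v,v_1\cdot v_2)$ and $(v,v_1\parallel v_2)$, where $v,v_1,v_2\in V$ and $\sigma\in\Sigma$.
\end{definition}

We describe derivations by their trees. Each vertex $x$ of a \emph{derivation tree} carries a rule, whose left-hand side we denote by $v_x$, and defines a graph $H_x$.
\begin{itemize}
\item If the rule is $(v,\sigma)$, then $x$ is a leaf, and $H_x$ is a single $\sigma$-edge from source to sink.
\item Otherwise $x$ has two children, with variables $v_1$ and $v_2$, and $H_x$ is built from the disjoint union of their graphs. For $v_1\cdot v_2$, the sink of the first graph is fused with the source of the second into an inner node. For $v_1\parallel v_2$, the two sources are fused, and so are the two sinks.
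\end{itemize}
The tree is finite, its root has variable $v_0$, and the graph of the root is said to be \emph{derived} by $\mc G$. By induction, a derived graph is acyclic, no edge enters its source, and no edge leaves its sink.

\subsection{Machines and runs}

A \emph{finite-state machine} $\mc M=(Q,q^0,\Sigma,\delta)$ has a finite set $Q$ of states, an initial state $q^0$, and transitions $\delta\subseteq Q\times(\Sigma\times\{1,-1\})\times\B\times Q\times\B$. We run $m$ copies of $\mc M$, numbered $1,\dots,m$, on a derived graph $G$ equipped with a \emph{marking} $\kappa:N\to\B$. The nodes with $\kappa(n)=1$ are those that carry a register.

\begin{definition}[Run]
A \emph{configuration} gives a node and a state for each machine, and a value $\beta(n)\in\B$ for each node $n$. In the \emph{initial} configuration all machines are at $n_b$ in state $q^0$, and all values are $0$.

In a \emph{step}, one machine, at node $n$ in state $q$, chooses a transition $(q,(\sigma,d),\beta(n),q',b')\in\delta$ with $b'\le\kappa(n)$. It also chooses a $\sigma$-edge, which goes from $n$ to a node $n'$ if $d=1$, and from $n'$ to $n$ if $d=-1$. The machine sets $\beta(n)$ to $b'$ and continues at $n'$ in state $q'$. Nothing else changes. A \emph{run} is a finite sequence of steps from the initial configuration.
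\end{definition}

The condition $b'\le\kappa(n)$ keeps the value of an unmarked node at $0$.

\subsection{Bounded verification problem}

An \emph{atomic property} is given by a multiset $S:Q\to\mathbb N$. It holds in a configuration if some node hosts, for every $q\in Q$, at least $S(q)$ machines in state $q$. A \emph{configuration property} is a positive Boolean combination of atomic properties.

A machine makes a \emph{reversal} when the direction $d$ of its step differs from that of its previous step. A run is \emph{$r$-reversal bounded} if no machine makes more than $r$ reversals.

An instance of the \emph{reversal- and register-bounded verification problem} consists of $\mc G$, $\mc M$, numbers $m$, $r$, $k$, and a configuration property $F$. A \emph{witness} consists of a derivation tree of $\mc G$, a marking of at most $k$ nodes of its graph, and an $r$-reversal bounded run on this marked graph whose last configuration satisfies $F$. The question is whether a witness exists. Asking for $F$ to hold somewhere along the run is equivalent, since the run can be cut off there. We also allow $k=\infty$, which puts no restriction on the marking.

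We prove the following theorem. For finite $k$ it is Theorem~1 of~\cite{DM15}.

\begin{theorem}\label{thm:main}
The reversal- and register-bounded verification problem is decidable. It remains decidable for $k=\infty$, that is, when only the reversals are bounded.
\end{theorem}

\noindent\textit{Remark.}
The case $k=\infty$ does not conflict with the undecidability of emptiness for one-way multi-head automata. The heads of such an automaton share a control state, whereas the machines here interact only through the registers of the nodes they visit.

\section{Properties of Reversal-Bounded Runs}\label{sec:runs}

Fix an instance and a marked graph $(G,\kappa)$. We store all information about a configuration, together with the reversal counts, at the nodes. The \emph{content} of a node $n$ is the triple $(X,\beta(n),\kappa(n))$, where $X$ contains $(i,q,h)$ iff machine $i$ is at $n$, is in state $q$, and has made $h$ reversals so far. Contents range over the finite set
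\[
\Lambda=2^{\{1,\dots,m\}\times Q\times\{0,\dots,r\}}\times\B\times\B ,
\]
which does not depend on $G$. A configuration with reversal counts is thus a labeling $\lambda:N\to\Lambda$. We write $\lambda_0$ for the initial labeling. An atomic property asserts that some node has a content of a certain kind. Hence \emph{whether $\lambda$ satisfies $F$ depends only on the set $\lambda(N)\subseteq\Lambda$.}

An \emph{update} is a pair of contents, written $a\to a'$. A \emph{move} consists of an edge, with label $\sigma$ say, a direction $d$ in which it is traversed, and an update at each of its two endpoints:
\begin{align*}
(X,b,z)&\to(X\setminus\{(i,q,h)\},\,b',\,z) &&\text{at the node that is left,}\\
(Y,c,z')&\to(Y\cup\{(i,q',h')\},\,c,\,z') &&\text{at the node that is entered.}
\end{align*}
Here we require
\[
(i,q,h)\in X,\quad (q,(\sigma,d),b,q',b')\in\delta,\quad b'\le z,\quad
h'\in\{h,h+1\},\quad (-1)^{h'}=d,\quad h'\le r .
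\]
These conditions refer to the graph only through $\sigma$, so a move remains a move when its edge is transplanted into another graph. We say that a move \emph{touches} the two endpoints of its edge. It can be \emph{executed} when their contents are the left sides of its updates, and it replaces them by the right sides.

The first step of every machine is forward, since no edge enters $n_b$. A machine that has made $h$ reversals therefore travels in direction $(-1)^h$, and the conditions on $h'$ count reversals correctly. So the $r$-reversal bounded runs correspond exactly to the sequences of moves that can be executed from $\lambda_0$, and we identify the two.

The \emph{history} of a node $n$ in a sequence of moves is the list of the updates at $n$, in order. It \emph{leads from $a$ to $a'$} if it has the form $a_0\to a_1,\ a_1\to a_2,\ \dots,\ a_{l-1}\to a_l$ with $a_0=a$ and $a_l=a'$. The empty history leads from every content to itself.

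\begin{proposition}\label{prop:local}
A sequence of moves is an $r$-reversal bounded run ending in the labeling $\lambda_f$ iff the history of every node $n$ leads from $\lambda_0(n)$ to $\lambda_f(n)$.
\end{proposition}

\begin{proof}
After a prefix of the sequence has been executed, the content of $n$ is the right side of the latest update at $n$, or $\lambda_0(n)$ if there was none. So all moves can be executed in turn iff, at every node $n$, the first update starts from $\lambda_0(n)$ and each later update starts where the previous one ended. The final content of $n$ is then the content to which its history leads from $\lambda_0(n)$.
\end{proof}

\begin{proposition}\label{prop:visits}
In an $r$-reversal bounded run, at most $2m(r+1)$ moves touch any given node.
\end{proposition}

\begin{proof}
The walk of each machine splits into at most $r+1$ pieces of constant direction. As $G$ is acyclic, each piece enters a given node at most once and leaves it at most once.
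\end{proof}

\section{Small-witness Algorithm}

The algorithm searches all derivation trees up to a computable height. To justify it, we attach one of finitely many \emph{signatures} to each vertex of the tree of a witness, and show that the witness can be shrunk whenever a signature repeats along a branch.

\subsection{Preliminaries}

Let $x$ be a vertex of a derivation tree with graph $G=(N,E,n_b,n_e)$. We regard $H_x$ as a subgraph of $G$, with source $s_x$, sink $t_x$, and set of inner nodes $I_x$. The \emph{context} $C_x$ consists of the nodes $N\setminus I_x$ and the edges outside $H_x$. Series and parallel composition fuse only terminals and keep inner nodes inner, which gives the following two facts.
\begin{itemize}
\item[(G1)] $C_x$ is a subgraph of $G$ that contains $n_b$ and $n_e$. It shares with $H_x$ only the nodes $s_x$ and $t_x$.
\item[(G2)] Let $y$ be a proper descendant of $x$ with $v_y=v_x$. Then $I_y\subseteq I_x$. Replacing the subtree at $x$ by the subtree at $y$ gives a derivation tree with fewer vertices. Its graph $G'$ is obtained from disjoint copies of $C_x$ and $H_y$ by fusing $s_y$ with $s_x$ and $t_y$ with $t_x$.
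\end{itemize}
In (G2) we keep the names $s_x$ and $t_x$ for the fused nodes. The node set of $G'$ is then the subset $N'=(N\setminus I_x)\cup I_y$ of $N$, and its source is still $n_b$.

\subsection{Signatures}

Fix a witness, with marking $\kappa$, run $\rho$, and final labeling $\lambda_f$. A \emph{crossing} of a vertex $x$ is a move of $\rho$ that touches $s_x$ or $t_x$.

\begin{definition}[Signature]
The \emph{signature} of $x$ consists of
\begin{itemize}
\item[(1)] the variable $v_x$;
\item[(2)] the set $\lambda_f(I_x)\subseteq\Lambda$;
\item[(3)] the \emph{crossing sequence}, which has one entry for each crossing of $x$, in the order of $\rho$. The entry says \textsf{in} if the edge of the move belongs to $H_x$, and \textsf{out} if it belongs to $C_x$. It also gives the update at $s_x$, if any, and the update at $t_x$, if any.
\end{itemize}
\end{definition}

There are at most $2(|\Lambda|^2+1)^2$ possible entries, and by Proposition~\ref{prop:visits} a crossing sequence has length at most $4m(r+1)$. The number of signatures is therefore at most
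\[
K=|V|\cdot 2^{|\Lambda|}\cdot\bigl(1+2(|\Lambda|^2+1)^2\bigr)^{4m(r+1)} .
\]

\subsection{Shrinking a witness}

\begin{proposition}\label{prop:shrink}
If a vertex $x$ and a proper descendant $y$ of $x$ have the same signature, then there is a witness whose derivation tree has fewer vertices.
\end{proposition}

\begin{proof}
By part~(1) of the signature, (G2) gives a smaller tree, with graph $G'$ and node set $N'\subseteq N$. Mark $G'$ by the restriction of $\kappa$ to $N'$. This marks at most $k$ nodes, and the initial labeling of $G'$ is the restriction of $\lambda_0$.

By part~(3), $x$ and $y$ have the same number $\ell$ of crossings. Cut $\rho$ once at the crossings $\xi_1,\dots,\xi_\ell$ of $x$, and once at the crossings $\eta_1,\dots,\eta_\ell$ of $y$:
\[
\rho\;=\;\alpha_0\,\xi_1\,\alpha_1\cdots\xi_\ell\,\alpha_\ell
\;=\;\omega_0\,\eta_1\,\omega_1\cdots\eta_\ell\,\omega_\ell .
\]
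Let $\bar\alpha_j$ be the subsequence of $\alpha_j$ formed by the moves on edges of $C_x$. Let $\bar\omega_j$ be the subsequence of $\omega_j$ formed by the moves on edges of $H_y$. Put $\zeta_j=\xi_j$ if the $j$-th entry of the common crossing sequence says \textsf{out}, and $\zeta_j=\eta_j$ if it says \textsf{in}. Then
\[
\rho'\;=\;\bar\alpha_0\,\bar\omega_0\;\zeta_1\;\bar\alpha_1\,\bar\omega_1\;\cdots\;\zeta_\ell\;\bar\alpha_\ell\,\bar\omega_\ell
\]
uses only edges of $C_x$ and $H_y$, so it is a sequence of moves on $G'$. We claim that every node of $N'$ has the same history in $\rho'$ as in $\rho$.
\begin{itemize}
\item By construction, $\rho'$ and $\rho$ make the same moves on $C_x$ in the same order, and likewise on $H_y$. By (G1), applied to $x$ and to $y$, a node of $N'$ other than $s_x$ and $t_x$ has all its edges in $C_x$ or all its edges in $H_y$, both in $G$ and in $G'$. Its history is therefore unchanged.
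\item The moves touching $s_x$ or $t_x$ are $\xi_1,\dots,\xi_\ell$ in $\rho$, and $\zeta_1,\dots,\zeta_\ell$ in $\rho'$. Since the crossing sequences agree, $\zeta_j$ makes the same updates at these two nodes as $\xi_j$.
\end{itemize}
This proves the claim. By Proposition~\ref{prop:local}, applied first to $\rho$ and then to $\rho'$, the sequence $\rho'$ is an $r$-reversal bounded run on $G'$ that ends in the restriction of $\lambda_f$ to $N'$. Finally, part~(2) gives
\[
\lambda_f(N')=\lambda_f(N\setminus I_x)\cup\lambda_f(I_y)=\lambda_f(N\setminus I_x)\cup\lambda_f(I_x)=\lambda_f(N),
\]
so the last configuration of $\rho'$ satisfies $F$.
\end{proof}

\subsection{Correctness of the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose a witness exists, and take one whose tree has the fewest vertices. By Proposition~\ref{prop:shrink}, the signatures along any branch are pairwise distinct, so every branch has at most $K$ vertices.

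The algorithm computes $K$ and lists the finitely many derivation trees with this property. For each tree, and each marking of at most $k$ nodes of its graph, it explores the finite set of labelings reachable from $\lambda_0$ by moves. A witness exists iff one of these labelings satisfies $F$.
\end{proof}

\noindent\textit{Remark.}
The marking enters the proof only by being restricted to $N'$. So the proof also applies when every node must carry a register. It applies as well when the series rules prescribe whether the node they create is marked, as in Example~3 of~\cite{DM15}, because every inner node of $G'$ is created by the same rule as in $G$.

\subsection{Non-local register access}

The proof of Theorem~\ref{thm:main} is complete. A remark in~\cite{DM15} states that, with boundedly many registers, either the reads or the writes may be made non-local. We show that the same splice covers this case.

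Let $k$ be finite, and let the marked nodes carry distinct identifiers from $\{1,\dots,k\}$. A transition still performs a read followed by a write. In the \emph{remote-read} model, the read may address any existing register by its identifier, while the write is local. In the \emph{remote-write} model the roles are exchanged. A local read or write at an unmarked node has value $0$, as before, and does not count as a register access.

\begin{proposition}
For finite $k$, the reversal- and register-bounded verification problem is decidable in the remote-read model and in the remote-write model.
\end{proposition}

\begin{proof}
Replace the last two components of a content by the identifier of the node, or by $0$ if it is unmarked. Let each move record the registers it reads and writes, with the values given by its transition. A sequence of moves is now a run iff its histories are as in Proposition~\ref{prop:local}, the registers it addresses exist, and every read returns the value of its \emph{origin}. The origin is the last earlier write to the same register. A read with no origin must return $0$.

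We \emph{pin} some moves of the run $\rho$ of a witness. In the remote-read model we pin all moves that write a register. In the remote-write model we pin all moves that read a register, and their origins. By Proposition~\ref{prop:visits}, at most $2km(r+1)$ moves access a register locally, so at most $4km(r+1)$ moves are pinned. Count the pinned moves as crossings of every vertex, and flag their entries in the crossing sequences. The number of signatures still has a computable bound.

Now construct $\rho'$ as in Proposition~\ref{prop:shrink}. Histories and the set of final contents are preserved as before. In particular, $F$ holds at the end, and $G'$ has the same register identifiers as $G$. All pinned moves occur in order among the $\xi_j$ and among the $\eta_j$, and the flags put them at the same indices. At these indices $\xi_j=\eta_j=\zeta_j$. Hence $\rho'$ contains every pinned move, and each move of $\rho'$ has the same position relative to the pinned moves as it had in $\rho$.

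In the remote-read model, every read in $\rho'$ is therefore preceded by the same sequence of writes as in $\rho$. In the remote-write model, a read and its origin are both pinned, so no write to that register can move between them, or in front of a read that has no origin. In both models every read keeps its origin, or still has none, so $\rho'$ is a run. Exhaustive search now applies as in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

We derived the decidability theorem of Dimitrova and Majumdar from a single cut-and-paste step. The reversal bound serves only to limit how often a node is touched, and the grammar supplies nested subgraphs with two-node boundaries. With local register access, the number of registers plays no role. We used a bound on it only for the two non-local variants. The bound $K$ is crude, and we have not determined the exact complexity of the problem.

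\end{document}
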